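# Online Resource Allocation with Rolling Average Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online accept/reject decisions when the average cost of the tasks accepted in the last $W$ periods must stay below a threshold. For smooth arrival distributions we determine the optimal loss against the fluid bound, with its leading constant, for every horizon $T$ made up of at least $\ln^{10}W$ windows. The loss does not become linear in $T$ after a few windows. It grows like $(T/W)^2\ln(W^4/T^3)$ until $T$ reaches the order $W^{4/3}$, and only then like $TW^{-2/3}$. One distribution-free function, given explicitly by elliptic integrals, describes the whole transition. The regret against the hindsight optimum has the same order as the loss. Below the transition, the optimal order cannot be achieved by a policy that knows the end of the horizon only to within one window.

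## 1. Introduction

Ao, Chen, Simchi-Levi and Zhu (2024) study a decision maker who must keep the average cost of all accepted tasks below a threshold at all times. Their average starts in period one, so budget that is saved never expires. Many targets are instead stated over a trailing window, such as the last thirty days. We ask what it costs to meet such a target.

One might expect the system to forget its past after a few windows, and then to lose a fixed amount per period. In fact this takes about $W^{1/3}$ windows. The budget wasted at time $T$ is the sum of the slacks of the windows ending at $T,T-W,T-2W,\dots$. Slack at other dates is not wasted. A policy can therefore hold a large buffer most of the time and spend it just before these dates, even though arrivals are stationary. Table 1 summarizes the outcome. The constants $\lambda,\kappa,\sigma$ are defined in Section 2.

| Horizon | Optimal loss | Planned buffer of our policy |
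|---|---|---|
| $T\ll W^{4/3}$ | $\frac{\sigma^2}{\kappa}(T/W)^2\ln(W^4/T^3)$ | nearly spent at $T,T-W,\dots$ |
| $T\asymp W^{4/3}$ | $\frac{\sigma^2}{\kappa}(T/W)^2\,\Psi\big(\frac{\lambda\kappa}{\sigma}\sqrt{W^4/T^3}\big)$ | rises and falls once per window |
| $T\gg W^{4/3}$ | $\frac12(3\pi\lambda\sigma^2)^{2/3}\kappa^{-1/3}\,TW^{-2/3}$ | constant |

*Table 1. The optimal loss, up to a factor $1+o(1)$.*

### 1.1. Application of the Rolling Constraint

**Online false discovery rate control.** Suppose that posterior null probabilities are uniform on $[0,1]$. We want as many discoveries as possible while the posterior false discovery rate over the last $W$ tests stays below $\alpha<1/2$. Here $\lambda=1/\alpha$, $\kappa=\alpha^3$ and $\sigma^2=2\alpha^3/3$. Below the transition, the optimal policy forgoes about $\frac23(T/W)^2\ln(W^4/T^3)$ discoveries, whatever the level $\alpha$.

### 1.2. Main Contributions

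1. We find the optimal finite-horizon loss and solve the transition at $T\asymp W^{4/3}$ in closed form (Theorem 1). The lower bound covers all history-dependent policies.
2. We show that the optimal regret against hindsight is at least a fraction $1-2^{-1/3}-o(1)$ of this loss (Theorem 2).
3. We show that a policy that does not know where in the last window the horizon ends must pay the long-horizon rate (Theorem 3).

### 1.3. Related Work

**Online knapsack with replenishment.** For the cumulative constraint, Ao et al. (2024) obtain $O(\sqrt T)$ regret in general and $O(\ln^2T)$ for discrete distributions. Chen et al. (2026) obtain $O(\ln^2T)$ for continuous non-degenerate distributions with several replenished resources. Neither analyzes a window constraint.

**Error control with limited memory.** Ramdas et al. (2017) introduce a false discovery rate with decaying memory. Lu et al. (2026) control a moving-window error rate using feedback. These works do not identify the least possible loss of reward.

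**Reusable resources.** A resource with a fixed usage time imposes a rolling quota. For reusable resources with smooth rewards, Balseiro, Ma and Zhang (2023) show that stock-dependent prices have a steady-state loss of cube-root order, up to logarithms. Kim and Randhawa (2018) find the same exponent for queues. It corresponds to the last row of Table 1. Our focus is on the first two rows, which a steady-state analysis cannot see.

**Methods.** We combine the logarithmic transformation of stochastic control (Fleming 1978, Boué and Dupuis 1998) with Lindeberg's replacement argument. The free-fermion treatment of non-intersecting paths is classical (Fisher 1984). Our limiting action and its link to the complex Burgers equation are due to Matytsin (1994); see also Guionnet and Zeitouni (2002). Douglas and Kazakov (1993) solve a related problem by elliptic integrals. We are not aware of an earlier solution under our boundary conditions.

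### 1.4. Notations

We write $[n]=\{1,\dots,n\}$ and $x^\pm=\max(\pm x,0)$. Limits are taken as $W\to\infty$ with the distribution fixed. A probability is *negligible* if it is smaller than every power of $1/W$. Throughout, $A=\pi^2/6$.

## 2. Problem Setup

As in Ao et al. (2024), tasks $(a_t,r_t)\in[-1,1]\times[0,1]$ are i.i.d. with a known distribution. Here $r_t$ is the reward, and $a_t$ is the cost minus the threshold times the task's weight. After seeing task $t$, the decision maker chooses $X_t\in\{0,1\}$. Let
$$Y_t=-\sum_{s\le t}a_sX_s,\qquad B_t=Y_t-Y_{t-W},$$
with $Y_t=0$ for $t\le0$. The rolling constraint at time $t$ is $B_t\ge0$.

This constraint cannot usefully be imposed almost surely. A task of positive cost may be followed by $W-1$ tasks of positive cost, so none could be accepted before the last window. We therefore fix any $\gamma\ge1$ and call an online policy *compliant* if
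$$\mathbb P(B_t<0)\le W^{-\gamma}\quad\text{for all }t\in[T].$$
The results do not depend on $\gamma$. Our policy has negligible violation probability, and our lower bounds use only the consequence $\mathbb EB_t^-=O(1)$.

**Assumption 1.** The function $D(p)=\mathbb E(r-pa)^+$ has a minimizer $\lambda>0$, is $C^2$ near $\lambda$, and $\kappa:=D''(\lambda)>0$.

**Assumption 2.** $T=nW$ for an integer $n\ge\ln^{10}W$.

*Using price $p$* means accepting exactly when $r>pa$. This gives $Y$ the drift $D'(p)$. Let $\sigma^2=\mathbb E[a^2;\,r>\lambda a]$. Since $\kappa>0$, we have $\mathbb E[a^+;\,r>\lambda a]>0$, and so $\sigma>0$.

The fluid (DLP) value is $TD(\lambda)$. The *loss* of a policy is $TD(\lambda)-\mathbb E\sum_tr_tX_t$, and $\mathrm{Loss}^*$ is its infimum over compliant policies. The hindsight optimum sees all tasks and must satisfy every constraint exactly. Its expected reward minus the best compliant expected reward is $\mathrm{Regret}^*$.

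### 2.1. Analysis Framework

Dividing costs by $\sigma$ and rewards by $\sigma^2/\kappa$ replaces $(\lambda,\kappa,\sigma)$ by $(\lambda\kappa/\sigma,1,1)$. Outside the statements of Theorems 1–3, we therefore take $\sigma=\kappa=1$, with $a$ and $r$ bounded.

Let $\ell_t(q)=(r_t-qa_t)^+-(r_t-qa_t)X_t\ge0$. Given multipliers $\mu_t\ge0$ that vanish for $t>T$, put $q_t=\sum_{s=t}^{t+W-1}\mu_s$. Since $\sum_t\mu_tB_t=-\sum_tq_ta_tX_t$,
$$\text{loss}=\sum_t\mathbb E[\ell_t(q_t)+\mu_tB_t]-\sum_t[D(q_t)-D(\lambda)].\tag{1}$$
Directly from the definitions, we also have
$$\text{loss}=\sum_t\mathbb E\ell_t(\lambda)+\lambda\,\mathbb EY_T.\tag{2}$$

We say that period $t=(i-1)W+j$ has *lane* $i\in[n]$ and *phase* $j\in[W]$. The constraint says that each lane of $Y$ lies above the previous one.

**Definition 1.** Consider a positive deterministic sequence $(d_t)$ on the first $n'$ lanes, where $n'\to\infty$. It is a *regular scale* if:

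- $\ln^9W=O(\min d_t)$ and $\max d_t=o(\sqrt W)$;
- $d_{t'}/d_t\to1$ uniformly over $|t'-t|=W$, and over $|t'-t|\le Cd_t^2$ for each fixed $C$.

**Definition 2.** A *plan* consists of a regular scale on all $n$ lanes, a number $\Delta\ge d_T$, and a deterministic path $y_0=0,y_1,\dots,y_T$ such that:

- $y_t-y_{t-W}\ge d_t$ for $t>W$, and $y_t+\Delta\ge d_t$ for $t\in[W]$;
- the slopes $v_t=y_t-y_{t-1}$ are $O(1/d_t)$;
- $v_{t'}-v_t=o(1/d_t)$ uniformly over $|t'-t|\le Cd_t^2$, for each fixed $C$.

Given a regular scale and constants $m,L$, we partition time into *tiles*. Split the lanes into consecutive groups of $m'\in[m,2m]$ lanes. In each group, split the phases into intervals of length $M=L'd^2$ with $L'\in[L,3L]$, where $d$ is the scale in the tile's first period. Greedy splitting achieves this if the remainder is merged into the last interval. Within a tile, $d_t=(1+o(1))d$. The part of a tile in one lane is a *segment*.

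### 2.2. Tiled Buffer Policy

Each period $t$ will record a centered increment $\xi_t$. In a tile, let $N_i(j)$ be the sum of the first $j$ increments of its $i$-th segment, and let $z_i(j)=(i-\frac12)d+N_i(j)$. We would like to have
$$0\le z_1(j)\le\dots\le z_{m'}(j)\le m'd\quad(j\in[M]),\qquad |N_i(M)|\le\eta d\quad(i\in[m']).\tag{3}$$
Write these $O(d^2)$ affine inequalities as $g_\alpha(\xi)\ge0$, with coefficients of $\xi$ in $\{0,\pm1\}$. Set
$$\beta=d^{-3/4},\qquad\Phi(\xi)=\ln\Big(1+\sum_\alpha e^{-\beta g_\alpha(\xi)}\Big).\tag{4}$$

> **Algorithm 1: Tiled Buffer (TB).** *Input:* a plan and constants $\eta\in(0,1)$, $m$, $L$.
>
> Divide the scale by $1+7\eta$ and form the tiles. In period $t$:
>
> 1. Let $U$ be the final sum of the segment preceding the current one in time, clipped to $[-2\eta d,2\eta d]$ with that segment's $d$. Initially $U=0$. Put $c_t=v_t-U/M$.
> 2. Put $u_t=\partial_x\ln\mathbb Ee^{-\Phi(\xi_{\rm past},\,x,\,Z)}\big|_{x=0}$. Here $\xi_{\rm past}$ lists the tile's earlier increments, and independent standard normals $Z$ stand in for its later ones.
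> 3. Use the price $p_t$ with $D'(p_t)=c_t+u_t$, and record $\xi_t=-a_tX_t-c_t$.
>
> *Start-up:* in the first $C\Delta$ periods, with $C$ a large constant, decline all tasks of positive cost. Keep the records as if Step 3 had been followed.

## 3. The Optimal Loss Across Horizons

For $k\in(0,1)$, let $K,E$ be the complete elliptic integrals of modulus $k$, and let $K',E'$ be those of modulus $\sqrt{1-k^2}$. Put
$$I_1=k^2K^2-(K-E)^2,\quad I_2=(1+k^2)E-(1-k^2)K,\quad I_3=k^2KK'-(K-E)E'.$$
Since $K-E<k^2K$, we have $I_1>0$. Define $\Psi$ parametrically by
$$\theta=\frac{\sqrt2\,\pi^2I_2}{3I_1^{3/2}},\qquad\Psi(\theta)=\frac{\pi I_3}{I_1}+\frac{\pi^2(K-E)I_2}{2I_1^2}.\tag{5}$$

As $k\to0$, standard expansions give $\theta\sim2\sqrt2/k$ and $\Psi\sim2\ln(1/k)$. As $k\to1$, they give $\theta\sim\pi^2/(3K^{3/2})$ and $\Psi\sim\pi^2/(2K)$. Hence every $\theta>0$ occurs, and
$$\Psi(\theta)\sim2\ln\theta\quad(\theta\to\infty),\qquad\Psi(\theta)\sim\tfrac12(3\pi\theta)^{2/3}\quad(\theta\to0).\tag{6}$$
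The proof below works for any $k$ that produces the given $\theta$, so it also shows that $\Psi$ is well defined.

**Theorem 1.** *Under Assumptions 1 and 2, uniformly in $n$,*
$$\mathrm{Loss}^*=(1+o(1))\,\frac{\sigma^2}{\kappa}\,n^2\,\Psi\Big(\frac{\lambda\kappa}{\sigma}\sqrt{W/n^3}\Big).$$
*TB attains this value with suitable inputs.*

Table 1 follows from (6). The next theorem shows that a fixed share of the loss is due to not seeing the future.

**Theorem 2.** *Under the same assumptions,*
$$\big(1-2^{-1/3}-o(1)\big)\,\mathrm{Loss}^*\le\mathrm{Regret}^*\le\mathrm{Loss}^*.$$

### 3.1. Knowing the End Date Matters

**Theorem 3.** *Under the same assumptions, consider any compliant policy and its losses at the $W$ horizons $T-W+1,\dots,T$. Their average is at least*
$$(1-o(1))\,\tfrac12(3\pi\lambda\sigma^2)^{2/3}\kappa^{-1/3}\,TW^{-2/3}.$$

For $T\ll W^{4/3}$, this is of larger order than $\mathrm{Loss}^*$.

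### 3.2. Main Idea of Proof

Keeping many lanes ordered at spacing $d$ costs $A/d^2$ per period. The next two propositions make this precise from both sides. The constants in the second come from $\min_{z>0}(2Ad^{-3}z+Az^{-2})=3Ad^{-2}$.

**Proposition 1.** *For every plan, TB with suitably chosen $\eta,m,L$ is compliant and has loss at most*
$$\lambda y_T+(1+o(1))\sum_t\Big(\frac{v_t^2}2+\frac A{d_t^2}\Big)+O(\Delta).\tag{7}$$

**Proposition 2.** *Let $(d_t)$ be a regular scale. Suppose that on its lanes the deterministic prices $q_t$ satisfy $q_t-\lambda=O(1/d_t)$ and, for $t>W$, $q_t-q_{t-W}=o(1/d_t)$. Then every compliant policy satisfies, with sums over these lanes,*
$$\sum_t\mathbb E\big[\ell_t(q_t)+2Ad_t^{-3}B_t^+\big]\ge(1-o(1))\sum_t3Ad_t^{-2}.$$

**Proposition 3.** *For every plan, the loss of the hindsight optimum is at most (7) with $A/2$ in place of $A$.*

What remains is deterministic. When $n\asymp W^{1/3}$, write $y_t\approx\sqrt{nW}\,\phi(i/n,j/W)$. Minimizing (7) becomes minimizing
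$$\theta\,\phi(1,0)+\iint\big(\tfrac12\phi_s^2+A\phi_x^{-2}\big)\,dx\,ds$$
over profiles $\phi(x,s)$ that are periodic in $s$. The next lemma supplies a solution $\phi$ and a matching dual certificate $\Pi$.

**Lemma 1.** *For $k\in(0,1)$ and $\theta,\Psi$ as in (5), there are $e_0>0$ and $C^1$ functions $\phi,\Pi$ on $[0,1)\times[0,1]$ with the following properties.*

*(i) $\phi$ extends to a $C^1$ function of period 1 in $s$, with $\phi(0,s)=0$, $\phi_x>0$ and $\phi(x,0)\le e_0$.*

*(ii) $\Pi_x=\phi_s$, $\Pi_s=2A\phi_x^{-3}$ and $|\Pi|\le\theta/2$. For $0<s<1$, $\Pi(x,s)\to0$ as $x\to1$.*

*(iii) $\mathcal K=\frac12\iint\phi_s^2$ and $\mathcal P=A\iint\phi_x^{-2}$ are finite, and $\theta e_0+\mathcal K+\mathcal P=3\mathcal P-\mathcal K=\Psi$.*

## 4. Conclusion

Under a rolling average constraint, the end of the horizon affects the leading term of the loss for about $W^{1/3}$ windows, and (5) measures this effect exactly. We have determined the regret against hindsight only up to a constant factor. Its sharp constant remains open. Our results also do not cover horizons of very few windows, or discrete distributions, which violate Assumption 1.

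## References

- Ao R, Chen H, Simchi-Levi D, Zhu F (2024) Online resource allocation with average budget constraints. arXiv:2402.11425.
- Balseiro SR, Ma W, Zhang W (2023) Dynamic pricing for reusable resources: The power of two prices. arXiv:2308.13822.
- Boué M, Dupuis P (1998) A variational representation for certain functionals of Brownian motion. *Ann. Probab.* 26.
- Chen Y, Zhou Y, Mo B, Ying J, Ruan Y, Ye Z (2026) Online linear programming with replenishment. arXiv:2601.14629.
- Douglas MR, Kazakov VA (1993) Large $N$ phase transition in continuum QCD$_2$. *Phys. Lett. B* 319.
- Fisher ME (1984) Walks, walls, wetting, and melting. *J. Stat. Phys.* 34.
- Fleming WH (1978) Exit probabilities and optimal stochastic control. *Appl. Math. Optim.* 4.
- Guionnet A, Zeitouni O (2002) Large deviations asymptotics for spherical integrals. *J. Funct. Anal.* 188.
- Kim J, Randhawa RS (2018) The value of dynamic pricing in large queueing systems. *Oper. Res.* 66.
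- Komlós J, Major P, Tusnády G (1976) An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* 34.
- Lifshits M, Podchishchailov A (2024) Asymptotic distribution of the derivative of the taut string accompanying Wiener process. arXiv:2411.04690.
- Lifshits M, Setterqvist E (2015) Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* 125.
- Lu L, Huo Y, Ren H, Wang Z, Zou C (2026) Moving-window FDP-guided adaptive online multiple testing. arXiv:2612.16292.
- Matytsin A (1994) On the large-$N$ limit of the Itzykson–Zuber integral. *Nucl. Phys. B* 411.
- Ramdas A, Yang F, Wainwright MJ, Jordan MI (2017) Online control of the false discovery rate with decaying memory. arXiv:1710.00499.

## Appendix A. Proof of Theorems 1–3

### A.1. Proof of Theorem 1

All our multipliers have one form. Take nondecreasing functions $\Pi_1,\dots,\Pi_n:[0,W]\to[-\lambda/2,\lambda/2]$, and let $\Pi_{n+1}=0$. In lane $i$ and phase $j$, put $\mu_t=\Pi_i(j)-\Pi_i(j-1)$. When $j=W$, add the nonnegative amount $\lambda-\Pi_i(W)+\Pi_{i+1}(0)$. Then $\sum_t\mu_t=O(n)$ and
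$$q_t=\lambda+\Pi_{i+1}(j-1)-\Pi_i(j-1).$$

Fix a small $\varepsilon>0$ and let $n'=\lfloor(1-\varepsilon)n\rfloor$. On lanes $i<n'$, define $d_t$ by $2Ad_t^{-3}=\Pi_i(j)-\Pi_i(j-1)$. If Proposition 2 applies there and $\max_t|q_t-\lambda|\to0$, then (1) and $\mathbb EB_t^-=O(1)$ give
$$\mathrm{Loss}^*\ge(1-o(1))\sum_{t:\,i<n'}\frac{3A}{d_t^2}-(1+o(1))\sum_t\frac{(q_t-\lambda)^2}2-O(n).\tag{8}$$

Choose $k$ in (5) so that $\theta=\lambda\sqrt{W/n^3}$. By passing to subsequences, we may assume that $k$ converges in $[0,1]$. In each case we let $W\to\infty$ and then $\varepsilon\to0$.

*Case I: the limit lies in $(0,1)$.* Apply Lemma 1 at the limit. Then $n\asymp W^{1/3}$ and $\lambda/\theta\sim n^{3/2}W^{-1/2}$.

For the upper bound, evaluate $\phi$ and its derivatives at $((1-\varepsilon)t/T,\ t/W)$ and take
$$y_t=\sqrt{nW}\,\phi,\qquad d_t=(1-2\varepsilon)\sqrt{W/n}\,\phi_x,\qquad\Delta=\max_td_t.$$
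The derivatives of $\phi$ are uniformly continuous on $x\le1-\varepsilon$. So this is a plan, with $v_t=\sqrt{n/W}(\phi_s+o(1))$. Its bound (7) is at most $(1+O(\varepsilon)+o(1))\,n^2(\theta e_0+\mathcal K+\mathcal P)$.

For the lower bound, take $\Pi_i(j)=(\lambda/\theta)\,\Pi(i/n,j/W)$ for $i\le n'$, and interpolate linearly in $i$ down to $\Pi_{n+1}=0$. On lanes $i<n'$, Lemma 1(ii) gives
$$d_t\sim\sqrt{W/n}\,\phi_x,\qquad q_t-\lambda=\sqrt{n/W}(\phi_s+o(1)),$$
so Proposition 2 applies. Up to $o(n^2)$, the remaining lanes contribute to the second sum in (8) the amount
$$\frac{n^2}{2\varepsilon}\int_0^1\Pi(1-\varepsilon,s)^2ds\le\frac{n^2}2\int_{1-\varepsilon}^1\!\int_0^1\phi_s^2\,ds\,dx.$$
Here we used $\Pi(1-\varepsilon,s)=-\int_{1-\varepsilon}^1\phi_s\,dx$ and Cauchy–Schwarz. Thus (8) yields $n^2(3\mathcal P-\mathcal K)$ in the limit. Both bounds equal $n^2\Psi$ by Lemma 1(iii).

*Case II: $k\to0$, that is, $n\ll W^{1/3}$.* Define $\zeta:[0,1]\to[0,1]$ by $x=\frac4\pi\int_0^{\zeta(x)}\sqrt{1-u^2}\,du$. It is convex, and
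$$\zeta'=\frac\pi{4\sqrt{1-\zeta^2}},\qquad\int_0^1\zeta^2=\frac14,\qquad A\int_0^1(\zeta')^{-2}=2.$$
Let $\tau_0=C_1n^3$ for a large constant $C_1$, and
$$\tau(j)=\big(\tau_0^2+(W/\pi)^2\sin^2(\pi j/W)\big)^{1/2}.$$
Then $|\tau'|\le1$ and $\tau''=O(1/\tau)$. On $[0,W/2]$ we have $\tau\asymp\tau_0+j$, and $\tau\sim j$ when $\tau_0\ll j\ll W$. Hence
$$\Lambda:=\sum_{j\in[W]}1/\tau(j)\sim2\ln(W/n^3).$$

For the upper bound, put $x_i=(1-\varepsilon)i/n$ and $\Delta=\sqrt{8\tau_0/n}\,\zeta'(1-\varepsilon)=O(n)$. Take
$$y_t=\frac{\Delta t}W+\sqrt{8n}\,\zeta(x_i)\big(\sqrt{\tau(j)}-\sqrt{\tau_0}\big),\qquad d_t=(1-\varepsilon)\sqrt{8\tau(j)/n}\;\zeta'(x_{i-1}).$$
Convexity of $\zeta$ gives the slack conditions of Definition 2. The regularity conditions follow from $d_t^2\asymp\tau/n$ and the bounds on $\tau',\tau''$. In (7),

- $\lambda y_T=O(n^2)$;
- $\sum v_t^2/2\le(1+o(1))\,n^2\Lambda/4$;
- $\sum Ad_t^{-2}\le(1+o(1))(1-\varepsilon)^{-3}n^2\Lambda/4$.

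For the lower bound, let $P=(1-\zeta^2)^{3/2}$, so that $P'=-\frac{3\pi}4\zeta$ and $P(1)=0$. Take
$$\Pi_i(j)=\frac{n\sqrt{8n}}{3\pi}\,P(i/n)\int_{W/2}^j\tau^{-3/2}.$$
The integral is always $O(\tau(j)^{-1/2})$. So $|\Pi_i|\le\lambda/2$ for $C_1$ large, and $q_t-\lambda=O(\sqrt{n/\tau})$. On lanes $i<n'$ we get $d_t\sim\sqrt{8\tau/n}\,\zeta'(i/n)$, and continuity of $P'$ gives $q_t-q_{t-W}=o(1/d_t)$. Thus Proposition 2 applies. The first sum in (8) is asymptotic to $\frac{3A}8n^2\Lambda\int_0^{1-\varepsilon}(\zeta')^{-2}$, which becomes $\frac34n^2\Lambda$ as $\varepsilon\to0$.

When $\tau_0\ll\min(j,W-j)\ll W$, the integral in $\Pi_i$ has absolute value $(2+o(1))\tau^{-1/2}$. There
$$|q_t-\lambda|=\sqrt{2n/\tau}\,\big(\zeta(i/n)+o(1)\big).$$
Such phases account for all but $o(\Lambda)$ of $\Lambda$, so the second sum in (8) is $(1+o(1))\,n^2\Lambda/4$. Both bounds are therefore $n^2\Lambda/2\sim2n^2\ln\theta$, as (6) requires.

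*Case III: $k\to1$, that is, $n\gg W^{1/3}$.* Let $d=(2AW/\lambda)^{1/3}$. The plan $y_t=dt/W$, $d_t=\Delta=d$ gives loss at most $(1+o(1))\,3AT/d^2$, and
$$3AT/d^2=\tfrac12(3\pi\theta)^{2/3}n^2.$$
For the lower bound, take $\Pi_i(j)=\lambda(j/W-\frac12)$ for $i\le n'$ and interpolate as in Case I. On lanes $i<n'$ we have $d_t=d$ and $q_t=\lambda$. The second sum in (8) is $O(W/(\varepsilon n))=o(nW^{1/3})$, so the bounds match. ∎

### A.2. Proof of Theorem 2

A feasible hindsight solution has $Y_T=\sum_iB_{iW}\ge0$, so its loss is nonnegative by (2). This gives the upper bound.

For the lower bound, multiply $y$, $d$ and $\Delta$ in each plan of A.1 by $2^{-1/3}$ and apply Proposition 3. The three main terms of (7) are multiplied by $2^{-1/3}$, $2^{-2/3}$ and $\frac12\cdot2^{2/3}=2^{-1/3}$. Hence the hindsight loss is at most $(2^{-1/3}+o(1))\,\mathrm{Loss}^*$. ∎

### A.3. Proof of Theorem 3

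Average (2) over the $W$ horizons and use $\sum_{T-W<t\le T}Y_t=\sum_{t\le T}B_t$. The average loss is at least
$$\sum_{t\le T-W}\mathbb E\Big[\ell_t(\lambda)+\frac\lambda WB_t^+\Big]-O(n).$$
Apply Proposition 2 with $q_t=\lambda$ and $d_t=(2AW/\lambda)^{1/3}$. ∎

## Appendix B. Proof of Propositions 1–3

We need two lemmas, proved in Appendix C. The first reduces the control problem on a tile to a Gaussian integral. The second estimates such integrals.

**Lemma 2.** *Consider $O(d^2)$ periods with $d\to\infty$, and let $\beta=d^{-3/4}$. Put $\xi_t=-a_tX_t-c_t$, where $c_t=O(\beta)$ is known before period $t$. Let $\Phi$ be a smooth function of these increments with $\partial_t^\nu\Phi=O(\beta^\nu)$ for $\nu=1,2,3$, uniformly. Let $V=-\ln\mathbb Ee^{-\Phi(Z)}$ for a standard Gaussian vector $Z$.*

*(a) If $c_t=D'(q_t)$ with $q_t=\lambda+O(\beta)$, then every policy satisfies*
$$(1+o(1))\sum_t\mathbb E\ell_t(q_t)+\mathbb E\Phi(\xi)\ge V-o(1).$$

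*(b) Under Steps 2 and 3 of Algorithm 1, $u_t=O(\beta)$ and*
$$\tfrac12\sum_t\mathbb Eu_t^2+\mathbb E\Phi(\xi)=V+o(1),\qquad\mathbb Ee^{\Phi(\xi)}=e^{V+o(1)}.$$

**Lemma 3.** *Let $w_1,\dots,w_m$ be independent standard Brownian motions, where $m\ge2$, and let $\eta>0$. The following hold for all sufficiently large $L$.*

*(a) Let $\delta_i=w_i-w_{i-1}$ and $F_L=\sum_{i=2}^m\int_0^L(\delta_i-\min_{[0,L]}\delta_i)$. Then $-\ln\mathbb Ee^{-2AF_L}\ge3A(m-5)L$.*

*(b) With probability at least $e^{-A(m+3)L}$, the paths $i-\frac12+w_i$ stay strictly ordered inside $(0,m)$ on $[0,L]$, and $|w_i(L)|<\eta$ for all $i$.*

In the proofs below, $W\to\infty$ first, then $L\to\infty$, and then $m\to\infty$ and $\eta\to0$. A diagonal choice gives the stated $o(1)$ terms. Estimates are uniform over tiles because $(m',L')$ ranges over a compact set.

### B.1. Proof of Proposition 1

Here $d_t$ denotes the scale after division by $1+7\eta$. We ignore the start-up rule until it is needed.

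*Failures.* The function (4) is nonnegative and satisfies the hypothesis of Lemma 2. It is $o(1)$ whenever all $g_\alpha\ge d^{7/8}$. Brownian scaling and Lemma 3(b) thus give $V\le A(m'+3)L'+o(1)$. By Lemma 2(b),
$$\tfrac12\sum_{\rm tile}\mathbb Eu_t^2\le A(m'+3)L'+o(1).\tag{9}$$
Say that the tile *fails* if some $g_\alpha<-\eta d$. Then $e^\Phi\ge e^{\eta d^{1/4}}$. By Lemma 2(b) and Markov's inequality, failure has negligible probability.

*Compliance.* At position $j$ of a segment,
$$Y_t-y_t=N(j)+(1-j/M)U+\Sigma_t,$$
where $\Sigma_t$ is the total clipped off earlier segments. Suppose that $t>W$ and that no tile meeting $[t-W,t]$ fails. Then $\Sigma_t=\Sigma_{t-W}$, and each of the two $U$ terms is at most $(2\eta+o(1))d_t$ in absolute value.

If $t$ and $t-W$ lie in the same tile, the $N$ term at $t$ minus that at $t-W$ is at least $-(1+\eta)d$. Otherwise $t$ is in the bottom lane of one tile and $t-W$ is in the top lane of another. The outer inequalities in (3) then give the bound $-(1+2\eta+o(1))d_t$. In both cases,
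$$B_t\ge y_t-y_{t-W}-(1+6\eta+o(1))d_t\ge0.$$

For $t\le W$, the same argument gives $B_t\ge-\Delta$. During start-up no window is violated, and each period saves a conditional expected cost bounded below by a positive constant. By Azuma's inequality, the total saving exceeds $\Delta$ except with negligible probability. Declining tasks of positive cost never lowers any $B_t$, and start-up forgoes reward $O(\Delta)$. So TB is compliant.

*Loss.* At a price $p$ near $\lambda$, the conditional mean of $\ell_t(\lambda)$ is
$$D(\lambda)-D(p)+(p-\lambda)D'(p)=(1+o(1))\,D'(p)^2/2.\tag{10}$$
On a segment, write $c_t=\bar c+o(1/d)$, where $\bar c=O(1/d)$ is known at its start. Since $\xi_t$ has conditional mean $u_t$,
$$\mathbb E\sum\bar c\,u_t=\mathbb E[\bar c\,N(M)]=O(1).$$
The rest of $\mathbb E\sum c_tu_t$ is $o(1)$, by Cauchy–Schwarz and (9). Also $\sum c_t^2=\sum v_t^2+O(1)$. These $O(1)$ constants do not depend on $m$ or $L$. Therefore
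$$\sum_{\rm tile}\mathbb E\ell_t(\lambda)\le(1+o(1))\Big[\sum_{\rm tile}\frac{v_t^2}2+A(m'+3)L'+O(m')\Big],$$
while $\sum_{\rm tile}Ad_t^{-2}\sim Am'L'$. Finally, $\mathbb EY_T$ is at most $y_T+O(d_T)$ plus $o(1)$ per tile. Now (2) gives (7). ∎

### B.2. Proof of Proposition 2

Fix a tile, use $c_t=D'(q_t)$, and let $\delta_i=N_i-N_{i-1}$. Write $B_{i,j}$ for $B_t$ at position $j$ of segment $i$. Since $c_t-c_{t-W}=o(1/d)$, the difference $B_{i,j}-\delta_i(j)$ varies by $o(d)$ over $j$, for each $i\ge2$.

Let $\mathcal J$ consist of $\lceil\sqrt d\rceil$ evenly spread positions. Put
$$s_i=-\beta^{-1}\ln\sum_{j\in\mathcal J}e^{-\beta\delta_i(j)},\qquad\Phi=2Ad^{-3}\sum_{i=2}^{m'}\sum_{j=1}^M\big(\delta_i(j)-s_i\big).$$
Then $\partial_t^\nu\Phi=O(d^{-1}\beta^{\nu-1})$, so Lemma 2 applies. Since $s_i=\min_{\mathcal J}\delta_i+o(d)$,
$$\delta_i(j)-s_i\le B_{i,j}^++\sum_{j'\in\mathcal J}B_{i,j'}^-+o(d).$$
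Using $\mathbb EB_t^-=O(1)$, we obtain $\mathbb E\Phi(\xi)\le2Ad^{-3}\sum_{\rm tile}\mathbb EB_t^++o(1)$.

For Gaussian increments, embed $N_i(j)=d\,w_i(j/d^2)$. Then $\Phi-2AF_{L'}\to0$ in probability. The variables $e^{-\Phi}$ are uniformly integrable because $|\Phi|=O(1+\max|w_i|)$. Lemma 3(a) now gives $V\ge3A(m'-5)L'-o(1)$.

Apply Lemma 2(a) and sum over tiles. Since $\sum_{\rm tile}3Ad_t^{-2}\sim3Am'L'$, the proposition follows as $m\to\infty$. ∎

### B.3. Proof of Proposition 3

We use two known results.

- For partial sums $S_j$ of bounded i.i.d. variables with mean 0 and variance 1, there is a coupling with a Brownian motion $\tilde w$ such that $\mathbb P(\max_{j\le M}|S_j-\tilde w(j)|>C\ln M+x)\le Ce^{-cx}$ (Komlós et al. 1976).
- For a Brownian motion $w$, let $h$ minimize $\int_0^L(h')^2$ subject to $h(0)=0$, $h(L)=w(L)$ and $|h-w|\le\frac12$. Then $\mathbb E\int_0^L(h')^2\sim4\mathcal C^2L$ as $L\to\infty$ (Lifshits and Setterqvist 2015), where $\mathcal C=\pi/\sqrt{24}$ (Lifshits and Podchishchailov 2024). Thus $4\mathcal C^2=A$. By symmetry, $h$ has mean zero.

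Run Algorithm 1 with tiles of a single lane, but choose the prices as follows. On a segment, let $S_j$ be the partial sums of $-a_t\mathbf 1\{r_t>\lambda a_t\}$. Couple them with $d\,w(j/d^2)$, independently across segments, and form $h$ on $[0,L']$. Split the segment into $O(d^{1/4})$ blocks of length $\asymp d^{7/4}$. On each block use one price $p$. Its drift $D'(p)$ is the block average of $c_t$ minus the block's average slope of $d\,h(j/d^2)$, rounded to $d^{-2}\mathbb Z$.

The following statements all hold except with probability $O(e^{-cd^{1/5}})$, which is negligible.

1. The coupling error is at most $\sqrt d$, and $w$ oscillates by at most $d^{-1/50}$ on each block. Then $h$ changes by at most 2 per block. So every required drift is $O(\beta)$ and belongs to a fixed set of $O(d^2)$ candidates.
2. For every block and candidate, the partial sums of $-a_t(\mathbf 1\{r_t>pa_t\}-\mathbf 1\{r_t>\lambda a_t\})-D'(p)$ are at most $d^{3/5}$ in absolute value. This is Bernstein's inequality with total variance $O(\beta d^{7/4})=O(d)$.
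3. For every block and candidate, $\sum\ell_t(\lambda)$ is at most $1+\eta$ times its mean, plus $d^{-1/2}$. This is Chernoff's bound with $0\le\ell_t(\lambda)=O(\beta)$.

If one of them is false, use price $\lambda$ on the segment and call it failed. Otherwise
$$N(j)=d\,(w-\bar h)(j/d^2)+o(d),$$
where $\bar h$ interpolates $h$ linearly between block ends. Hence $|N(j)|\le(\frac12+\eta)d$ and $|N(M)|\le2\eta d$, and the compliance argument of B.1 applies.

The $c_t$ are independent of this segment's $h$. By item 3, (10) and Jensen's inequality,
$$\sum_{\rm segment}\mathbb E\ell_t(\lambda)\le\frac{1+\eta+o(1)}2\Big[\sum_{\rm segment}v_t^2+\mathbb E\int_0^{L'}(h')^2+O(1)\Big].$$
As in B.1, this gives (7) with $A/2$.

Finally, delete all tasks of positive cost from every violated window. The result is exactly feasible. The expected cost is $O(TW)$ times a negligible probability, which is $o(\sum_td_t^{-2})$. ∎

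## Appendix C. Proof of Lemmas

### C.1. Proof of Lemma 1

Put
$$b=\pi\sqrt{2/I_1},\qquad e_0=\frac{b(K-E)}\pi,\qquad\omega=\frac{k^2b^2K}{K-E}>b^2,\qquad Q(u)=(u^2+k^2b^2)(u^2+b^2).$$
On the first quadrant of the complex plane, with $\sqrt Q>0$ on the real axis, define
$$G(f)=e_0f\int_f^\infty\frac{u^2+\omega}{u^2\sqrt{Q(u)}}\,du.$$
This function is continuous on the closed quadrant. It is real on $[0,\infty)$ and extends analytically across that half-line. At infinity it is analytic, with $G=e_0+O(f^{-2})$.

*Step 1: boundary values.* For $\rho>0$, let
$$J(\rho)=\frac{e_0(\omega-\rho^2)}{\rho^2\sqrt{|Q(\mathrm i\rho)|}}.$$
Substitute $\rho=b/\sin\vartheta$ on $(b,\infty)$ and $\rho=b\sqrt{1-(1-k^2)\sin^2\vartheta}$ on $(kb,b)$. With Legendre's relation $KE'+EK'-KK'=\pi/2$, this gives
$$\int_b^\infty J=0,\qquad\int_{kb}^bJ=\frac12,\qquad\lim_{R\to\infty}\Big(e_0R+\int_b^R\rho^2J\Big)=\frac{b^2I_1}\pi=2\pi,\tag{11}$$
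$$\int_{kb}^b\rho^2J=\frac{2\pi I_3}{I_1},\qquad\frac2{3\pi}\int_{kb}^b\rho^3J=\frac{b^3I_2}{6\pi}=\theta.\tag{12}$$
Following the branch of $\sqrt Q$ down the imaginary axis, we find
$$G(\mathrm i\rho)=\begin{cases}-\rho\int_\rho^\infty J,&\rho\ge b,\\[2pt]-\mathrm i\rho\int_\rho^bJ,&kb\le\rho\le b,\\[2pt]-\mathrm i\rho/2+\rho\int_\rho^{kb}J,&0<\rho\le kb.\end{cases}\tag{13}$$
The first expression is nonnegative, since $J$ changes sign once. The maximum principle now gives, in the open quadrant,
$$\operatorname{Im}G<0,\qquad\operatorname{Im}(G+f/2)>0,\qquad\operatorname{Im}(G/f)<0.\tag{14}$$
By Hopf's lemma, $G$ and $G+f/2$ are strictly monotone on the boundary pieces where they are real:

- along $\mathrm i[b,\infty)$, $G$ increases from $0$ to $e_0$;
- along $\mathrm i[0,kb]$, $G+f/2$ decreases from $G(0)$ to $0$;
- along the real axis, $G$ decreases and $G+f/2$ increases.

*Step 2: a solution of the Burgers equation.* For $s\in[0,\frac12]$, let $e(s)=\inf_{v\ge0}(sv+G(v))$. This function is continuous, with $e(0)=e_0$ and $e(\frac12)=G(0)$. We claim that for $0\le z<e(s)$ the equation
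$$z=sf+G(f)\tag{15}$$
has exactly one root $f=v+\mathrm i\rho$ in the closed quadrant. Any root has $\rho>0$, by the definition of $e$.

Suppose first that $z>0$ and $0<s<\frac12$. The function $sf+G-z$ is positive on the real half-axis and asymptotic to $sf$ at infinity. By (13), it lies in the upper, left and lower half-plane on the three successive pieces of the imaginary axis. It therefore winds once around zero and has one simple root. If instead $z=0$, $s=0$ or $s=\frac12$, then (14) excludes interior roots, and Step 1 gives exactly one imaginary root. So $v=0$ on these three sides.

For large roots, $s=-\operatorname{Im}G/\rho=O(|f|^{-3})$ and $z=e_0+O(|f|^{-2})$. Thus roots are bounded away from the corner $(z,s)=(e_0,0)$, and uniqueness makes $f(z,s)$ continuous. In the interior it is smooth and satisfies $f_s+ff_z=0$.

Next consider the edge $z=e(s)$. By (13), $G'(0)=-\frac12$, so for $0<s<\frac12$ the infimum defining $e(s)$ is attained at some $v^*>0$. By Hurwitz's theorem and conjugation, nearby points of the region have a root in the quadrant near $v^*$. Hence $f\to v^*$ at this edge point. By Step 1, $f\to0$ at $(e(\frac12),\frac12)$ and $f\to\infty$ at $(e_0,0)$.

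*Step 3: the profile.* Define
$$x(z,s)=1-\frac1\pi\operatorname{Im}\Big(\int_0^fG-fz+\frac{f^2s}2\Big).$$
By (15), $dx=\frac\rho\pi(dz-v\,ds)$. Step 2 shows that $x\to1$ at every edge point. At the corner, this uses $\int_0^fG=e_0f+\text{(a real constant)}+O(1/f)$.

On $z=0$ we have $v=0$, so $x$ is constant there. Integrating along $s=0$ shows that the constant is $1-\frac1\pi\int_b^\infty\rho g'\,d\rho$, where $g(\rho)=G(\mathrm i\rho)$. Since $g=\rho g'-\rho^2J$, integration by parts and (11) give $2\int_b^\infty\rho g'\,d\rho=2\pi$. The constant is therefore zero.

Thus $x(\cdot,s)$ maps $[0,e(s))$ onto $[0,1)$. Let $\phi(\cdot,s)$ be its inverse. Then $\phi_x=\pi/\rho$ and $\phi_s=v$. Since $v=0$ at $s=0$ and $s=\frac12$, even reflection gives (i).

*Step 4: the certificate.* By the Burgers equation, the forms $f\,dz-\frac12f^2ds$ and $\frac12f^2dz-\frac13f^3ds$ are closed. The imaginary part of the second, divided by $\pi$, is
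$$v\,dx+\frac{\rho^3}{3\pi}\,ds=\phi_s\,dx+2A\phi_x^{-3}\,ds.$$
Let $\Pi$ be its primitive vanishing on $s=\frac12$, extended oddly about that line. On $x=0$ we have $ds=-J\,d\rho$, so (12) gives $\Pi(0,0)=-\theta/2$. Since $\Pi$ is constant on $s=0$ and increasing in $s$, we get $|\Pi|\le\theta/2$.

As $x\to1$, $\rho\to0$ uniformly for $s$ in compact subsets of $(0,1)$. This proves (ii). It also shows that the measure $\Pi_s\,ds$, which has mass $\theta$, concentrates at $s\in\{0,1\}$.

*Step 5: the value.* The real part of the first form vanishes along $s=0$ and $s=\frac12$. Along lines of constant $x$ it equals $\frac12(v^2+\rho^2)\,ds$. Hence $\int_0^1\frac12(v^2+\rho^2)\,ds$ does not depend on $x$. Evaluating at $x=0$ by (12), and using $A\phi_x^{-2}=\rho^2/6$, we get
$$\mathcal K+3\mathcal P=2\pi I_3/I_1.$$

Stokes' theorem gives, for $X<1$,
$$\int_0^X\!\!\int_0^1(\phi_x\Pi_s-\phi_s\Pi_x)\,ds\,dx=\int_0^1\phi(X,s)\,\Pi_s(X,s)\,ds.$$
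For $s\le\frac12$ we have $\phi(X,0)\le\phi(X,s)\le e(s)$. So the right side tends to $\theta e_0$ as $X\to1$, and $2\mathcal P-2\mathcal K=\theta e_0$. The two identities yield
$$\theta e_0+\mathcal K+\mathcal P=3\mathcal P-\mathcal K=\frac{\pi I_3}{I_1}+\frac34\theta e_0=\Psi.\qquad∎$$

### C.2. Proof of Lemma 2

Condition on the history before period $t$. Let
$$\psi(x)=-\ln\mathbb Ee^{-\Phi(\xi_{\rm past},x,Z)}+\ln\mathbb Ee^{-\Phi(\xi_{\rm past},Z_t,Z)}.$$
The values $\psi(\xi_t)$ telescope to $\Phi(\xi)-V$. Differentiating under the expectation gives $\psi^{(\nu)}=O(\beta^\nu)$ for $\nu=1,2,3$.

Put $g=\psi'(0)$. Expanding the identity $\mathbb Ee^{-\psi(Z_t)}=1$ gives $\psi(0)=\frac12(g^2-\psi''(0))+O(\beta^3)$. Hence, with all expectations conditional on the history,
$$\mathbb E\psi(\xi_t)=\tfrac12g^2+g\,\mathbb E\xi_t+\tfrac12\psi''(0)\big(\mathbb E\xi_t^2-1\big)+O(\beta^3).\tag{16}$$

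(a) Write $q=q_t$ and $\bar\ell=\mathbb E\ell_t(q)$. For a fixed large $C$,
$$\mathbb E\big[|a|;\,|r-qa|\le C\beta|a|\big]=D'(q+C\beta)-D'(q-C\beta)=O(\beta).$$
Outside this event, prices $q$ and $\lambda$ give the same decision, and departing from it makes $\ell_t(q)\ge\beta|a|$. Thus $\mathbb E\xi_t^2-1=O(\beta+\bar\ell/\beta)$.

For any $p$, the inequality $D(q+p)\ge\mathbb E[(r-(q+p)a)X_t]$ reads
$$\bar\ell\ge p\,\mathbb E\xi_t-[D(q+p)-D(q)-pD'(q)].$$
For $p=O(\beta)$, the bracket is at most $\kappa'p^2/2$ with a deterministic $\kappa'=1+o(1)$. Taking $p=-g/\kappa'$ gives $\kappa'\bar\ell\ge-g\,\mathbb E\xi_t-g^2/2$. With (16),
$$(\kappa'+O(\beta))\,\bar\ell+\mathbb E\psi(\xi_t)\ge-O(\beta^3).$$
Sum over the periods and use $d^2\beta^3\to0$.

(b) Here $\mathbb E\xi_t=u_t=-g=O(\beta)$. So the price exists and equals $\lambda+O(\beta)$, and $\mathbb E\xi_t^2=1+O(\beta)$. By (16), $\mathbb E\psi(\xi_t)=-u_t^2/2+O(\beta^3)$. Consequently,
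$$\mathbb Ee^{\psi(\xi_t)}=1+\mathbb E\psi(\xi_t)+\tfrac12g^2+O(\beta^3)=1+O(\beta^3).$$
Sum the first estimate and multiply the second over the periods. ∎

### C.3. Proof of Lemma 3

By antisymmetric extension, the lowest Dirichlet eigenvalue of $-\frac12\nabla^2$ on $\{0<z_1<\dots<z_m<l\}$ is $\frac{\pi^2}{2l^2}\sum_{j\le m}j^2$. This is at least $Am^3/l^2$. For $l=m$ it is at most $A(m+2)$. Part (b) follows from the eigenfunction expansion of the killed heat kernel and positivity of the first eigenfunction.

For (a), start the gaps at $g=(g_2,\dots,g_m)$. They stay positive exactly when $g_i>-\min\delta_i$ for all $i$. Integrating $\exp(-2A\sum_i\int_0^L(g_i+\delta_i))$ over these $g$, and applying the Feynman–Kac formula, gives
$$\mathbb Ee^{-2AF_L}=(2AL)^{m-1}\langle1,e^{-LH}1\rangle.$$
Here $-H$ is the self-adjoint generator of the gap process, killed at rate $2A\sum_ig_i$ and at the boundary of the orthant. The function $e^{-H}1$ is bounded, and it is integrable by the case $L=1$. So it lies in $L^2$. It therefore suffices to show that $H\ge3A(m-4)$.

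Restoring the free center of mass does not change the bottom of the spectrum. We may thus consider $-\frac12\nabla^2+2A(z_m-z_1)$ on $\{z_1<\dots<z_m\}$ with Dirichlet conditions.

Let $\chi(z)=\cos(\pi z/2)$ on $[-1,1]$ and zero elsewhere. The squares of the functions $\chi(z_1-i)\chi(z_m-j)$, for $i,j\in\mathbb Z$, sum to one. Multiply a normalized test function by each of them. The energies of the pieces sum to the original energy plus $\pi^2/4$.

On each piece, all coordinates lie in an interval of length $l=j-i+2$, and $z_m-z_1\ge l-4$. The original energy is therefore at least
$$\min_{l>0}\Big(\frac{Am^3}{l^2}+2A(l-4)\Big)-\frac{\pi^2}4=3Am-\frac{19}2A\ge3A(m-4).\qquad∎$$
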